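# On Random Restarts of Variational Inference in Biclustering Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate ascent variational inference (CAVI) for biclustering is often started from random memberships and rerun until a good fit appears. We ask how the number of runs must grow with the size of the matrix. We study the uniform Dirichlet start in the $m\times m$ Gaussian model with unit variance, fixed parameters, and known numbers $J_1\ge2$ and $J_2$ of row and column classes. If $J_2\ge2$, then for almost every matrix of block means one run recovers all labels in four iterations with probability at least of order $m^{-(J_1+J_2/2-2)}$. For $J_1\ge4$, on an open set of block means, the success probability is at most $m^{-(J_1-7/2)}$ up to logarithmic factors. The apparently simpler case $J_2=1$ is much harder. There the success probability is at least $m^{-(J_1-1)^2}$ for almost every parameter, and for $J_1\ge3$ it is of exact order $m^{-(J_1-3)^2/2}$ on an open set. A second column class thus lowers the worst-case exponent over generic parameters from quadratic to linear in $J_1$.

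## 1. Introduction

Tables of examinees by questions, patients by genes, or customers by products often have groups in both modes. Biclustering (Hartigan, 1972) looks for the two partitions together. The likelihood of a biclustering model is intractable, so one usually maximizes the evidence lower bound (ELBO) by coordinate ascent (Govaert and Nadif, 2008). Since the ELBO has local maxima, the algorithm is run from several random starts.

Fang and Li (2021) analyzed one such run, started from independent Dirichlet memberships. They gave success guarantees for $(J_1,J_2)=(2,1)$ and for some models with $(2,2)$, and a lower bound on the failure probability for $(3,1)$. This raises a quantitative question. *Does restarting repair the algorithm, and how does the required number of restarts change as the matrix grows?*

We show that, for generic Gaussian models, polynomially many restarts suffice, and that a power of $m$ can be necessary. Let $\kappa(J_1,J_2)$ be the infimum of the exponents $\kappa$ such that, for almost every matrix of block means, the success probability of one run is almost surely at least $m^{-\kappa}$ for large $m$. For $J_1\ge4$ and any fixed positive class probabilities, we prove

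$$
J_1-\tfrac72\le\kappa(J_1,J_2)\le J_1+\tfrac{J_2}2-2\quad(J_2\ge2),\qquad
\tfrac12(J_1-3)^2\le\kappa(J_1,1)\le(J_1-1)^2 .
$$

Hence a larger sample can make every fixed number of restarts useless. Moreover, the one-mode problem, which Fang and Li use as a simplified setting, is the harder one when $J_1$ is large.

Section 2 specifies the model and the algorithm. Section 3 states the bounds and compares them with earlier work, and Section 4 concludes. The appendices contain the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the vector of ones, and $e_l$ for coordinate vectors. For a probability vector $\nu$, we put $\nu x=\sum_i\nu(i)x_i$. Positive constants $c,C$ may depend on the model but not on $m$ or the iteration. *Class* refers to a true label and *component* to a fitted label.

## 2. Preliminary

Fix positive probability vectors $\pi_1^*,\pi_2^*$ and a matrix $\theta^*\in\mathbb R^{J_1\times J_2}$ with $J_1\ge2$. We observe

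$$Y_{ij}=\theta^*_{z_{1i}z_{2j}}+W_{ij},\qquad i,j\in[m],$$

where $z_{1i}\sim\pi_1^*$, $z_{2j}\sim\pi_2^*$ and $W_{ij}\sim N(0,1)$ are independent.

**The algorithm.** We use Algorithm 1 of Fang and Li (2021), with their closed-form update of $\theta$ and their start (9). The row memberships $\phi_i^{(0)}$ and column memberships $\psi_j^{(0)}$ are independent and uniform on their simplices. The weights $\pi_1^{(0)},\pi_2^{(0)}$ are uniform. Iteration $t\ge1$ computes, in this order,

$$
\begin{aligned}
\theta^{(t)}_{kl}&=\sum_{i,j}\phi^{(t-1)}_{ik}\psi^{(t-1)}_{jl}Y_{ij}\Big/\sum_{i,j}\phi^{(t-1)}_{ik}\psi^{(t-1)}_{jl},\\
\phi^{(t)}_{ik}&\propto\pi_1^{(t-1)}[k]\exp\Big\{-\tfrac12\sum_{j,l}\psi^{(t-1)}_{jl}(Y_{ij}-\theta^{(t)}_{kl})^2\Big\},\\
\psi^{(t)}_{jl}&\propto\pi_2^{(t-1)}[l]\exp\Big\{-\tfrac12\sum_{i,k}\phi^{(t)}_{ik}(Y_{ij}-\theta^{(t)}_{kl})^2\Big\}.
\end{aligned}
$$

It then sets $\pi_1^{(t)}$ and $\pi_2^{(t)}$ to the averages of the new memberships. Arithmetic is exact, and components of small weight are not removed.

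**Success.** Let $d(\theta,\theta^*)$ be the largest entrywise difference, minimized over row and column permutations. Fix any $\delta\in(0,1]$ and set

$$p_m=P\Big(\limsup_{t\to\infty}d(\theta^{(t)},\theta^*)\le\delta\ \Big|\ Y\Big).$$

The expected number of runs until the first success is $1/p_m$.

Our positive results give more than success. A run *recovers by iteration $t_0$* if two things hold for all $t\ge t_0$, after one fixed relabeling. Every row and column puts probability at least $1-e^{-cm}$ on its class, and $d(\theta^{(t)},\theta^*)=o(1)$ uniformly in $t$.

All probabilities in the theorems are conditional on the data. All bounds hold almost surely for all sufficiently large $m$.

## 3. Restart Bounds of Variational Algorithm

The algorithm commutes with adding a constant to $Y$. For Assumption A1 and Theorem 1 we therefore center $\theta^*$ so that $\pi_1^{*\top}\theta^*\pi_2^*=0$. Put

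$$\mu=\theta^*\pi_2^*,\quad\lambda=\theta^{*\top}\pi_1^*,\quad T=\theta^*-\mathbf 1\lambda^\top,\quad D_s=\operatorname{diag}(\pi_s^*),\quad v=T^\top D_1\mu .$$

Let $g=(1,-1)^\top$ if $J_2=2$, and $g=(\lambda_2-\lambda_3,\lambda_3-\lambda_1,\lambda_1-\lambda_2,0,\dots,0)^\top$ if $J_2\ge3$. Let $F(a)=(F_1(a),F_2(a))$ be row $a$ of the matrix $F=TD_2T^\top D_1T\,[\pi_2^*,g]$.

**Assumption A1** ($J_2\ge2$). The $\lambda_b$ are distinct, and $v_b\lambda_{b'}\ne v_{b'}\lambda_b$ for $b\ne b'$. Every $F_1(a)$ is nonzero. If $J_1\ge3$, the vectors $F(a)$ are pairwise linearly independent.

This excludes only the zero set of a nonzero polynomial in $\theta^*$, as shown in Appendix B.

**Assumption A2** ($J_2=1$). The means $\mu_a=\theta^*_{a1}$ can be labeled so that $\mu_1<\dots<\mu_{J_1}$. For an interval $I$ of classes, let $\mu(I)$ be their $\pi_1^*$-weighted mean. Then $2\mu_a\ne\mu(I)+\mu(I')$ unless $I=I'=\{a\}$.

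This excludes finitely many hyperplanes.

**Assumption A3.** Put $\gamma_0=\min_a\pi_1^*[a]/(2J_1)$ and $\gamma=\gamma_0^{J_1}$. Let $r_a=(\gamma/2)^{a-1}$ for $a<J_1$, and $r_{J_1}=0$. Then $|\theta^*_{ab}-\Lambda r_a|<1$ for all $a,b$, where $\Lambda\ge\Lambda_0(J_1,\pi_1^*)$ is a sufficiently large constant.

Assumption A3 describes an open set in which the row classes lie at nested scales. These models are statistically easy: sorting the row means and cutting at the largest gaps recovers the row classes.

### 3.1. General Case

**Theorem 1.** *Let $J_1,J_2\ge2$ and assume A1. A run recovers by iteration 4 with probability at least $c\,m^{-(J_1+J_2/2-2)}$. If $J_2=2$, the bound improves to $c\,m^{-(J_1-3/2)}$.*

The dependence on $J_1$ cannot be improved beyond an additive constant in the exponent.

**Theorem 2.** *Let $J_1\ge4$, $J_2\ge2$ and assume A3. Then*
$$p_m\le C\,m^{-(J_1-7/2)}(\log m)^{4(J_1-4)}.$$

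Theorem 2 places no limit on the number of iterations. Almost every parameter satisfying A3 also satisfies A1, and for such a parameter both theorems apply.

### 3.2. Degenerate Case

**Theorem 3.** *Let $J_2=1$ and assume A2. A run recovers by iteration $2J_1$ with probability at least $m^{-(J_1-1)^2}$.*

**Theorem 4.** *Let $J_2=1$, $J_1\ge3$ and assume A3. Then*
$$p_m\asymp m^{-(J_1-3)^2/2}.$$

For example, ten row classes satisfying A3 require order $m^{24.5}$ runs when $J_2=1$. With two generic column classes, however close to each other, order $m^{8.5}$ runs suffice.

A consistent estimator can be selected without knowing the truth.

**Corollary 5.** *In the setting of Theorem 1 or 3, let $\kappa$ be the exponent and $t_0$ the iteration count given there. Make $\lceil m^\kappa\log m\rceil$ independent runs of $t_0$ iterations, and let $\hat\theta$ come from the run with the largest ELBO. Then $d(\hat\theta,\theta^*)\to0$ in probability.*

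**Connection to the literature.** For stochastic block models, Zhang and Zhou (2020) and Liu et al. (2026) prove recovery from informative starts. Sarkar et al. (2021) show that a random start fails in a symmetric two-class model with unknown parameters. We know of no earlier recovery guarantee for restarted Dirichlet-initialized CAVI with arbitrary $J_1,J_2$.

The closest lower bound is that of Jin et al. (2016). They show that EM for $M$ Gaussians, initialized at random data points, can succeed with probability only $e^{-\Omega(M)}$. We borrow their idea of nested scales. Their bound decays in the number of components, whereas ours decay in the sample size with the model fixed.

For $J_2=1$, CAVI is EM with free weights applied to $m$ row means of variance $1/m$. Balanov and Bendory (2026) prove that the population version of this EM converges globally, and give a three-component example with spurious empirical maxima. Theorems 3 and 4 quantify the finite-sample behavior for any number of components in the present scaling.

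The splitting of centers in Appendix D goes back to Linde et al. (1980). Tracking one sign change along a chain is an idea from tridiagonal monotone systems (Smillie, 1984).

**Technical challenges.** A random start puts all row centers within about $m^{-1/2}$ of each other, and an iteration multiplies a small gap by about $m$. Keeping two components together for $t$ iterations thus has probability of order $m^{1/2-t}$. With nested scales and one mode, only one further class is reached per iteration, and these costs add up quadratically. With two modes, the gaps are vectors whose directions can separate all classes at once.

The lower bounds need a trap that holds forever, whatever the columns do and even though exponentially small components can revive. Theorem 3 needs an order of splits that never wastes a component.

## 4. Conclusion

In generic Gaussian biclustering models, random restarts repair CAVI at polynomial cost. For fixed $J_2\ge2$ the worst-case exponent is $J_1+O(1)$, while for $J_2=1$ it is $\Theta(J_1^2)$. We have not shown that the term $J_2/2$ in Theorem 1 is necessary, and the two bounds on $\kappa(J_1,1)$ differ asymptotically by a factor of two. Exceptional parameters, such as those with equal margins, and non-Gaussian responses are not covered.

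## Appendix A. Supporting Lemmas

Standard tail bounds and the Borel–Cantelli lemma give the following almost surely, for large $m$. We fix such a data sequence.

- (R1) The class frequencies tend to $\pi_1^*$ and $\pi_2^*$.
- (R2) $\|W\|_{\rm op}\le3\sqrt m$.
- (R3) The sum of a row of $W$ over a column class is at most $\sqrt m\log m$ in absolute value, and likewise with the modes exchanged.
- (R4) In each row class, the empirical variance of $m^{-1/2}\sum_jW_{ij}$ tends to 1.

If bounded weights satisfy $\max_j|\psi_j-q(z_{2j})|\le\epsilon$, then (R1)–(R3) and Cauchy–Schwarz give, uniformly in $i$,

$$\frac1m\sum_j\psi_jY_{ij}=\sum_b\pi_2^*[b]\,q(b)\,\theta^*_{z_{1i}b}+O(\epsilon)+o(1).\tag{1}$$

The same holds with the modes exchanged.

Given the current memberships, let $\nu_k(i)\propto\phi_{ik}$ and $\nu'_l(j)\propto\psi_{jl}$ be probability vectors. Put $\rho_l=m^{-1}\sum_j\psi_{jl}$, $X_{il}=\sum_j\nu_l'(j)Y_{ij}$ and $\pi_k=\pi_1[k]$. Give $\mathbb R^{J_2}$ the inner product with weights $\rho_l$. Then $x_i=\langle X_i,\mathbf 1\rangle$ is the mean of row $i$, and the next iteration has

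$$\theta_k=\nu_kX,\qquad\phi_{ik}\propto\pi_k\,e^{-m\|X_i-\theta_k\|^2/2}.\tag{2}$$

In particular,

$$\log\frac{\phi_{ik}}{\phi_{ih}}=\log\frac{\pi_k}{\pi_h}+m\Big\langle\theta_k-\theta_h,\;X_i-\frac{\theta_k+\theta_h}2\Big\rangle.\tag{3}$$

For the tilted measure $\nu^u\propto e^{ux}\nu$ we have

$$\nu^ux-\nu x=\int_0^u\operatorname{Var}_{\nu^s}(x)\,ds.\tag{4}$$

Since $x$ is bounded, $\operatorname{Var}_{\nu^s}(x)\asymp\operatorname{Var}_\nu(x)$ for $0\le s\le1$. When $J_2=1$, (3) says that the new $\nu_k$ is the tilt of the new $\nu_h$ by $u=m(\theta_k-\theta_h)$. Thus (4) gives the next gap, and the order of the centers is preserved.

**Lemma 1.** *Suppose $\theta^*$ has distinct rows and distinct columns. There is $\delta_0>0$ with the following property. If after iteration $t$ every row and column puts probability at least $1-\delta_0$ on its class, then the run recovers by iteration $t+2$.*

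*Proof.* By (1), the $X_i$ and the centers are within $O(\delta_0)+o(1)$ of the corresponding rows of $\theta^*$, and the weights are bounded below. By (3), each row then prefers its class by a log-ratio of at least $cm$. The same argument applies to the columns. The hypothesis therefore persists with $e^{-cm}$ in place of $\delta_0$, and (1) gives the bound on $\theta$. ∎

**Lemma 2.** *Let $u_1,\dots,u_m\in\mathbb R^n$ have norms $O(\log m)$ and an empirical covariance with eigenvalues in $[c,C]$. Let $\phi_i$ be independent and uniform on the simplex with $J\ge2$ components. Put $D=(\sqrt m\,(\nu_ku-\nu_Ju))_{k<J}$. For large $m$:*

*(a) $P(D\in A)\ge c\operatorname{Leb}(A)$ for all Borel subsets $A$ of a fixed bounded set.*

*(b) $P(D\in A)\le C\int_Ae^{-c|y|}dy+Ce^{-cm}$ for all Borel $A$.*

*Proof.* We may center the $u_i$ and make their covariance the identity. For $k\le J$, put
$$(P_k,S_k)=m^{-1/2}\sum_i(\phi_{ik}-1/J)(1,u_i).$$
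The vector $(P_k,S_k)_{k<J}$ is a full-rank affine image of a uniform law on a convex body, so its density $f_m$ is log-concave. By Lindeberg's theorem, it converges in law to a nondegenerate Gaussian with density $f$.

Cule and Samworth (2010, Proposition 2) prove the following. If log-concave densities $f_m$ converge in law to a continuous density $f\le e^{b_0-a_0|y|}$, then $\sup_ye^{a|y|}|f_m-f|\to0$ for every $a<a_0$. Hence $f_m\le Ce^{-|y|}$, and $f_m$ is bounded below on bounded sets.

Put $w_k=1/J+P_k/\sqrt m$ and $D_J=0$. Then $S_k=w_k(D_k-\sum_hw_hD_h)$. If $\min_kw_k\ge1/(2J)$, this linear map and its inverse are bounded. By Hoeffding's inequality, the complementary event has probability at most $Ce^{-cm}$. Changing variables and integrating over $(P_k)$ proves both claims. ∎

The constants are uniform over the arrays $(u_i)$, because the worst array may be chosen for each $m$.

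**The first iteration.** Let $y_j$ be the column means and $\bar Y$ the overall mean. With the initial memberships, define

$$\xi_k=\nu_kx-\bar Y,\quad\eta_l=\nu'_ly-\bar Y,\quad U_{il}=\sqrt m\,(X_{il}-x_i-\eta_l),\quad\zeta_k=\sqrt m\,\nu_kU.$$

Then $\theta^{(1)}_{kl}=\bar Y+\xi_k+\eta_l+\zeta_{kl}/m$. The quantities $\xi,\eta,\zeta$ have weighted mean zero in each component index, with weights $m^{-1}\sum_i\phi^{(0)}_{ik}$ and $\rho_l$. Since $U_i$ and $\zeta_k$ are orthogonal to $\mathbf 1$, (2) gives

$$\log\phi^{(1)}_{ik}=-\frac m2(x_i-\bar Y-\xi_k)^2+\frac{\langle\zeta_k,U_i\rangle}{\sqrt m}-\frac{\|\zeta_k\|^2}{2m}+\text{const}_i.\tag{5}$$

Also put
$$B_{bl}=\sqrt m\sum_{j:z_{2j}=b}\big(\nu'_l(j)-1/m\big),\qquad N_{il}=\sqrt m\sum_j\big(\nu_l'(j)-1/m\big)W_{ij}.$$
Column $l$ of $U$ is obtained from the vector $\big((\theta^*B)_{z_{1i}l}+N_{il}\big)_i$ by subtracting its mean, and this mean equals $\sqrt m\,\eta_l$.

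Call a start *typical* if the following hold, with $m^{-1/4}$ as the error in each limit.

- The average memberships tend to $1/J_1$ and $1/J_2$, and each $\nu_k$ gives class $a$ a mass tending to $\pi_1^*[a]$.
- $|U_{il}|\le\log m$ and $|\zeta_{kl}|\le\log^2m$.
- The row-class averages of $N$ tend to zero. The empirical covariance of $(N_{il})_{l<J_2}$ tends to $J_2^2\operatorname{Cov}\big((\psi^{(0)}_{1l})_{l<J_2}\big)$, which is positive definite.

Given the labels and $\psi^{(0)}$, the vectors $N_i$ are i.i.d. centered Gaussian. Gaussian tail bounds and Hoeffding's inequality therefore show that a start is atypical with joint probability $O(m^{-A})$ for every $A$. By Markov's inequality and Borel–Cantelli, the same holds almost surely conditionally on the data. We discard atypical starts from now on.

## Appendix B. Proofs of Theorem 1 and Corollary 5

**Genericity of A1.** In the additive model $\theta^*_{ab}=\mu_a+\lambda_b$, we have $v=\operatorname{Var}(\mu)\mathbf 1$ and $F_1(a)=\operatorname{Var}(\mu)\mu_a$. So the conditions on $\lambda$, $v$ and $F_1$ are not identically violated.

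Now let $J_1\ge3$ and $a\ne a'$. Fix distinct $\lambda_b$, so that $M=[\pi_2^*,g]$ has rank two. Choose $A\in\mathbb R^{J_1\times2}$ with $\pi_1^{*\top}A=0$ and with rows $a,a'$ independent. For $T=AM^\top$,
$$F=A(M^\top D_2M)(A^\top D_1A)(M^\top M),$$
so rows $a,a'$ of $F$ are independent. Each condition thus excludes the zero set of a nonzero polynomial. Assumption A1 also implies that $\mu$ is nonconstant and that $\theta^*$ has distinct rows and columns.

**Step 1: the favorable starts.** Let $G_\pm=\{a:\pm F_1(a)>0\}$ and $n_\pm=|G_\pm|$. Both sets are nonempty, since $\pi_1^{*\top}F=0$. We use them also as sets of components. Let $(\alpha_k,\alpha_k')$ be the unit vector along $F(k)$, minus the average of these unit vectors over the group containing $k$. By A1, for $a\in G_\pm$,

$$k\mapsto\alpha_kF_1(a)+\alpha'_kF_2(a)\ \text{ has its unique maximum over }G_\pm\text{ at }k=a.\tag{6}$$

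We will choose $\tau>0$ and vectors $\eta^*,\sigma\in\mathbb R^{J_2}$ whose entries sum to zero. Consider any sequence of typical starts such that

$$
\begin{aligned}
&m(\xi_k-\xi_h)\to\tau&&(k\in G_+,\ h\in G_-),\\
&m^{3/2}(\xi_k-\xi_h)\to\alpha_k-\alpha_h&&(k,h\text{ in the same group}),\\
&\zeta_k\to\pm\sigma/n_\pm+\tfrac12J_2\alpha_k'(e_1-e_2)&&(k\in G_\pm),\\
&B\to g(e_1-e_2)^\top,\qquad m\eta\to\eta^*\ \text{ if }J_2\ge3.
\end{aligned}\tag{7}
$$

**Step 2: the first iteration.** By (5), for rows of class $a$ and $k\in G_\pm$, we have $\phi_{ik}^{(1)}\to q_\pm(a)/n_\pm$ uniformly, where
$$q_+(a)=1-q_-(a)=\frac{n_+e^{\tau\mu_a}}{n_+e^{\tau\mu_a}+n_-}.$$
Put $P_\pm(b)=\sum_a\pi_1^*[a]q_\pm(a)\theta^*_{ab}$ and $P(b)=(P_+(b),P_-(b))$. Then
$$P_++P_-=\lambda,\qquad P_+=\frac{n_+}{J_1}\lambda+\tau\frac{n_+n_-}{J_1^2}v+O(\tau^2).$$
By A1, the vectors $P(b)$ are pairwise independent for small $\tau>0$.

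Write $\omega_{kl}=\eta_l+\zeta_{kl}/m$. Up to a term free of $l$,
$$\log\psi^{(1)}_{jl}=\sum_k\omega_{kl}\sum_i\phi^{(1)}_{ik}\big(Y_{ij}-\bar Y-\xi_k-\omega_{kl}/2\big).$$
Suppose $J_2\ge3$. For a column of class $b$, (1) shows that this tends to $d_l\cdot P(b)$, where
$$d_l=(\eta_l^*+\sigma_l/n_+,\ \eta_l^*-\sigma_l/n_-).$$
Every family $(d_l)$ with sum zero arises in this way. Take $d_l=L\,P(l)/|P(l)|$ minus the average over $l$. Then $\psi^{(1)}_{jl}\to Q_{bl}$ uniformly, where $Q\to I$ as $L\to\infty$.

If $J_2=2$, take $\sigma=0$. Here $\sqrt m(\eta_1-\eta_2)\to2(\lambda_1-\lambda_2)$, so
$$\log(\psi^{(1)}_{j1}/\psi^{(1)}_{j2})=\sqrt m\,\{2(\lambda_1-\lambda_2)\lambda_b+o(1)\}.$$
As $\lambda_1$ and $\lambda_2$ have opposite signs, the limit is $Q=I$.

**Step 3: the second iteration.** By (1), the new $X_i$ converge uniformly to vectors $R_{z_{1i}}$. As $Q\to I$, $R_a$ tends to row $a$ of $\theta^*$ and the weights of the inner product tend to $\pi_2^*$. Let $E_\pm$ and $\operatorname{Cov}_\pm$ refer to the law proportional to $\pi_1^*[a]q_\pm(a)$. For $k\in G_\pm$, we have $\theta_k^{(2)}\to c_\pm=E_\pm R$, and
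$$c_+-c_-=\tau\operatorname{Cov}_{\pi_1^*}(R,\mu)+O(\tau^2).$$
By (3), the log-ratio between a component of $G_+$ and one of $G_-$, at a row of class $a$, is
$$m\{\langle c_+-c_-,R_a-(c_++c_-)/2\rangle+o(1)\}.$$
The inner product divided by $\tau$ tends to $F_1(a)$ as $\tau\to0$ and $Q\to I$. So every row prefers its own group.

For $k,h$ in the same group, (5) gives $\nu_k(i)/\nu_h(i)\propto e^{u_i/\sqrt m}$, where
$$u_i=m^{3/2}(\xi_k-\xi_h)x_i+\langle\zeta_k-\zeta_h,U_i\rangle.$$
We have $|u_i|=O(\log m)$, and the mean square of $u$ is bounded. Its average over class $a$ tends to $(\alpha_k-\alpha_h)\mu_a+(\alpha'_k-\alpha'_h)(Tg)_a$. Expanding the exponential gives
$$\sqrt m\,(\theta^{(2)}_k-\theta^{(2)}_h)\to(\alpha_k-\alpha_h)\operatorname{Cov}_\pm(R,\mu)+(\alpha_k'-\alpha_h')\operatorname{Cov}_\pm(R,Tg).$$
By (3), $m^{-1/2}\log(\phi^{(2)}_{ik}/\phi^{(2)}_{ih})$ tends to the inner product of this vector with $R_a-c_\pm$. As $\tau\to0$ and $Q\to I$, that limit tends to $(\alpha_k-\alpha_h)F_1(a)+(\alpha_k'-\alpha_h')F_2(a)$. By (6), $\phi^{(2)}_{iz_{1i}}\to1$ uniformly.

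Finally, for a column of class $b$, the quantity $m^{-1}\log\psi^{(2)}_{jl}$ converges by (1), up to a term free of $l$. As $\tau\to0$ and $Q\to I$, we have $c_\pm\to\lambda$, and the limit tends to $\lambda_b\lambda_l-\lambda_l^2/2$. This has its unique maximum at $l=b$.

Fix $\tau$ small and then $L$ large so that all these strict inequalities hold. Lemma 1 then applies at $t=2$.

**Step 4: the probability.** Steps 2 and 3 apply along any subsequence. Hence there is $\epsilon>0$ such that, for large $m$, every typical start within $\epsilon$ of the limits in (7) satisfies the hypothesis of Lemma 1 at $t=2$. Otherwise a diagonal sequence would give a contradiction.

Apply Lemma 2(a) to the columns with $u_j=(y_j,(1\{z_{2j}=b\})_{b\ge3})$. The covariance is nondegenerate because $\lambda_1\ne\lambda_2$. The lemma controls the differences in $l$ of $\sqrt m\,\eta_l$ and of $B_{bl}$ for $b\ge3$. These determine $B$ up to $o(1)$ through the relations
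$$\sum_l\rho_lB_{bl}=0,\qquad\sum_bB_{bl}=0,\qquad\sum_b\lambda_bB_{bl}=\sqrt m\,\eta_l+o(1).$$
For $J_2\ge3$ the targets are compatible with them, since $\mathbf 1^\top g=\lambda^\top g=0$. The column conditions then have probability at least $cm^{-(J_2-1)/2}$. For $J_2=2$, they have probability at least $c$.

Condition on such a column start, and apply Lemma 2(a) to the rows with $u_i=(x_i,(U_{il})_{l<J_2})$. The covariance is bounded and nondegenerate, because $B$ is bounded, $\mu$ is nonconstant and the start is typical. Among the differences of $\sqrt m\,\xi$, one must lie in a window of width $cm^{-1/2}$, and $J_1-2$ must lie in windows of width $cm^{-1}$. The windows for $\zeta$ have constant width. This has probability at least $cm^{-(J_1-3/2)}$. Multiplying the two bounds proves Theorem 1. ∎

**Proof of Corollary 5.** Put $\mathcal D=\sum_{i,j,k,l}\phi_{ik}\psi_{jl}(\theta^*_{z_{1i}z_{2j}}-\theta_{kl})^2$. Up to a term common to all runs, the ELBO equals
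$$-\mathcal D/2+\operatorname{tr}(W^\top E)-K,$$
where $K\ge0$ collects the Kullback–Leibler terms and $E=\phi\theta\psi^\top-(\theta^*_{z_{1i}z_{2j}})_{ij}$. The matrix $E$ has rank at most $2J_1$ and Frobenius norm at most $\sqrt{\mathcal D}$. So $|\operatorname{tr}(W^\top E)|\le C\sqrt{m\mathcal D}$ by (R2).

With probability tending to one, some run recovers, and it has $\mathcal D=o(m^2)$ and $K=O(m)$. The selected run therefore also has $\mathcal D=o(m^2)$. Choose components $k(a)$ and $l(b)$ with the largest shares of classes $a$ and $b$. Then $\hat\theta_{k(a)l(b)}\to\theta^*_{ab}$. Since $\theta^*$ has distinct rows and columns, the maps $k$ and $l$ are permutations. ∎

## Appendix C. Proofs of Theorem 2 and the Upper Bound in Theorem 4

Assume A3 and write $J=J_1$. In this appendix, divide $Y$ by $\Lambda$, so that (2) and (3) hold with $\beta=\Lambda^2m$ in place of $m$. Put $s_k=\sum_i\nu_k(i)r_{z_{1i}}$ and $\varepsilon=4/\Lambda$. By Jensen's inequality and (R2), *for every choice of column memberships*,

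$$\|X_i-r_{z_{1i}}\mathbf 1\|\le\varepsilon,\qquad\|\theta_k-s_k\mathbf 1\|\le\varepsilon.\tag{8}$$

Set
$$r_*=r_{J-1},\qquad\delta_1=\gamma r_*^2/100,\qquad\delta_2=\gamma r_*/4,\qquad e^{-L}=\delta_1\delta_2.$$
Distinct $r_a$ differ by at least $r_*$. Constants in $O(\varepsilon)$ depend only on $J$ and $\pi_1^*$, and we take $\varepsilon$ small in terms of these. We use three definitions.

- Component $h$ *holds* class $a$ if $m^{-1}\sum_{i:z_{1i}=a}\phi_{ih}\ge\gamma$. Every class has a holder. A holder has $\pi_h\ge\gamma$, and $\nu_h$ gives the class mass at least $\gamma$.
- Component $k$ is *repelled* by $h$ if $\phi_{ik}/\phi_{ih}\ge e^L\phi_{i'k}/\phi_{i'h}$ whenever $z_{1i}<z_{1i'}$.
- Component $k$ is *trapped at level* $a<J$ if $s_k\ge(1-\delta_1)r_a$ and some $h$ satisfies $\pi_h\ge\gamma$ and $s_h\le(1-\gamma/2)s_k$.

**Lemma 3.** *Suppose that after some iteration $k$ is repelled by a holder of class $J$. Suppose also that either $s_k\ge(1-\delta_1)r_a$, or $k$ is repelled by a holder of class $a<J$. Then $k$ is trapped at level $a$.*

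*Proof.* Suppose $k$ is repelled by $h$, and $\nu_h$ gives the classes $\le b$ mass at least $\delta_2$. Then $\nu_k$ gives the classes $>b$ mass at most $e^{-L}/\delta_2=\delta_1$, so $s_k\ge(1-\delta_1)r_b$. Thus the second alternative implies the first.

Now let $h$ be the holder of class $J$, and take the least such $b$. Put $R=\max(r_a,r_b)\ge r_*$. Then $s_k\ge(1-\delta_1)R$, and
$$s_h\le\delta_2+(1-\gamma)r_b\le(1-3\gamma/4)R\le(1-\gamma/2)s_k.\qquad∎$$

**Lemma 4.** *A component trapped at level $a$ stays trapped at that level. If more than $a$ components are trapped at level $a$, the run fails.*

*Proof.* Let $k$ be trapped, with witness $h$. In the next iteration $\phi_{ik}=\pi_ke^{\beta\ell(X_i)}$, where
$$\ell(X)=-\tfrac12\|X-\theta_k\|^2-\beta^{-1}\log\sum_{k'}\pi_{k'}e^{-\beta\|X-\theta_{k'}\|^2/2}.$$
This function is linear minus a log-sum-exp, so it is concave. It is 2-Lipschitz, and $\ell(\theta_k)\ge0$. Put $f(u)=\ell(u\mathbf 1)$, so that $f(s_k)\ge-2\varepsilon$.

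For $b>a$ we have $r_b\le s_k/4$. Keeping only the term $h$ in the sum gives
$$f(r_b)\le-(s_k-s_h)\Big(\frac{s_k+s_h}2-r_b\Big)+O(\varepsilon)+o(1).$$
Hence $f(s_k)-f(r_b)\ge\gamma s_k^2/10$. If $s_k\ge r_a$, concavity yields
$$f(r_a)-f(r_b)\ge\frac{r_a-r_b}{s_k-r_b}\cdot\frac{\gamma s_k^2}{10}\ge\frac{\gamma r_a^2}{20}.$$
If $s_k<r_a$, the same final bound follows from $f(r_a)\ge f(s_k)-2\delta_1$. By (8), the new $\nu_k$ gives the classes $>a$ mass at most $Ce^{-cm}$. So the new $s_k$ is at least $(1-\delta_1)r_a$.

Let $h'$ hold class $J$ after this iteration. Some row $i$ of that class has $\phi_{ih'}\ge\gamma$. Comparing $h'$ with $h$ in (2) gives
$$\|X_i-\theta_{h'}\|^2\le\|X_i-\theta_h\|^2+O(1/\beta).$$
The old values therefore satisfy $s_{h'}\le s_h+4\varepsilon+o(1)$, and so $s_k-s_{h'}\ge\gamma r_*/4$. For $z_{1i}<z_{1i'}$,
$$\beta\langle\theta_k-\theta_{h'},X_i-X_{i'}\rangle\ge\beta\{\gamma r_*^2/4-O(\varepsilon)\}\ge L.$$
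By (3), $k$ is repelled by $h'$, and Lemma 3 applies. All estimates are uniform in the iteration.

A successful run eventually has $J-a$ components with $s_k\le r_{a+1}+O(\varepsilon)$. None of these can be trapped at level $a$. ∎

**Upper bound in Theorem 4.** Label the components so that $\theta_1>\dots>\theta_J$. We claim that before iteration $t\le J-2$,
$$\pi_J\ge\gamma_0^t,\qquad s_J\ge\gamma_0^tr_t.$$
This holds at $t=1$ for a typical start. If it holds at $t$, then $s_J\ge2r_{t+1}$, so all rows of the classes $>t$ lie below $\theta_J$. For these rows $\theta_J$ is the nearest center, and hence $\phi_{iJ}\ge\pi_J$. This proves the claim at $t+1$. It also shows that component $J$ holds every class $>t$ after iteration $t$.

Put $\Delta_k^{(t)}=\theta^{(t)}_k-\theta^{(t)}_J$, and let $t\le J-3$. If $m\Delta_{t+2}^{(t)}$ exceeds a large constant, then components $1,\dots,t+2$ are repelled by $J$. They are trapped at level $t+1$, and the run fails. So success requires $\Delta^{(t)}_{t+2}\le C/m$.

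Since component $J$ holds classes $J-1$ and $J$, (4) gives
$$\Delta_k^{(s+1)}\ge c\min(1,m\Delta_k^{(s)})\qquad(s\le J-2).$$
Working backwards, success requires $\Delta^{(1)}_{t+2}\le Cm^{-t}$ for $t=1,\dots,J-3$. Apply Lemma 2(b) with $u_i=x_i$ and sum over the orderings. This gives
$$p_m\le C\prod_{t=1}^{J-3}m^{1/2-t}=Cm^{-(J-3)^2/2}.\qquad∎$$

**Proof of Theorem 2.** Label the components so that $\xi_1\ge\dots\ge\xi_J$. Put $\tau_k=\beta(\xi_k-\xi_J)$ and $\chi=m^{-1/2}\log^3m$. By (5), after the first iteration,
$$\nu_k(i)/\nu_h(i)\propto\exp\{(\tau_k-\tau_h)x_i+O(\chi)\}.\tag{9}$$
Rows of the classes $\ge2$ have $x_i<\bar Y+\xi_J$, so (5) gives $\phi^{(1)}_{iJ}\ge(1-o(1))/J$ for them. Component $J$ thus holds all these classes, and $s_J\ge2r_3$. If $\tau_3$ exceeds a large constant, three components are trapped at level 2. So success requires $\tau_3\le C$.

Suppose next that $J\ge5$ and $\tau_4\ge2\chi\log m$. Let $\mathcal T=\{h:\tau_h\le\chi\log m\}$. Take $h\in\mathcal T$ and any $k$ with $u=\tau_k-\tau_h\ge\chi\log m$. We have $\nu_h=(1+o(1))\nu_J$, so (4) and (9) give
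$$\Delta:=(\nu_k-\nu_h)x\ge c_0\min(1,u),\qquad\|\nu_k-\nu_h\|_1\le C_0\min(1,u).$$
Here $c_0,C_0$ depend only on $J$ and $\pi_1^*$. By (8), $\|X_i-x_i\mathbf 1\|\le\varepsilon$. Therefore
$$\theta_k^{(2)}-\theta_h^{(2)}=\Delta\,(\mathbf 1+O(\varepsilon)),\qquad\Delta\ge m^{-1/2}.\tag{10}$$

First use (10) with $h=J$ and $k\notin\mathcal T$. For rows of the classes $\ge3$, (3) gives
$$\log(\phi^{(2)}_{ik}/\phi^{(2)}_{iJ})\le O(1)-\beta\Delta\{s_J-r_3-O(\varepsilon)\}\to-\infty.$$
So after iteration 2, the holders of classes 3 and $J$ belong to $\mathcal T$. Next use (10) with $k\le4$ and any $h\in\mathcal T$. It shows that $k$ is repelled by $h$. Four components are therefore trapped at level 3, and the run fails.

Success thus requires $\sqrt m(\xi_3-\xi_J)\le Cm^{-1/2}$, and $\sqrt m(\xi_k-\xi_J)\le Cm^{-1}\log^4m$ for $4\le k<J$. Lemma 2(b), summed over the orderings, completes the proof. ∎

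## Appendix D. Proofs of the Lower Bound in Theorem 4 and Theorem 3

Here $J_2=1$ and $J=J_1$, and we use the original units. By (R3), $|x_i-\mu_{z_{1i}}|\le m^{-1/2}\log m$. For any set $I$ of classes, $\mu(I)$ is their weighted mean. All centers of a typical start tend to $\mu([J])$.

### D.1. Lower bound in Theorem 4

Under A3 the $\mu_a$ decrease, and $c_t=\mu(\{t,\dots,J\})$ lies in $(\mu_{t+1},\mu_t)$ for $t<J$. Put $\Delta_k=\theta_k-\theta_{k+1}$. Let $\epsilon_m\to0$ with $\epsilon_m\ge1/\log m$. Choose the first gaps with
$$\sqrt m\,\Delta_1\in[1,2],\qquad\sqrt m\,\Delta_2\in[\epsilon_0,2\epsilon_0],\qquad\Delta_k/(\epsilon_mm^{2-k})\in[1,2]\quad(k\ge3),$$
where $\epsilon_0$ is a small constant. By Lemma 2(a), this has probability at least $c\,\epsilon_m^{J-3}m^{-(J-3)^2/2}$.

We claim that iteration $t$, for $2\le t\le J-1$, begins in the following state.

- $\theta_k\to\mu_k$ for $k\le t$, and $\theta_k\to c_t$ for $k>t$.
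- All weights are $e^{-o(m)}$, and those with $k>t$ are asymptotically equal.
- $\Delta_k\asymp\epsilon_mm^{t+1-k}$ for $t<k<J$.

In iteration 1, component 1 takes class 1, and components $3,\dots,J$ share the other classes equally. By (3), $\log\phi_{i2}$ equals $-m\Delta_1(\mu_1-c_1+o(1))$ on class 1, and $-m\Delta_2(c_1-\mu_a+o(1))$ on a class $a\ge2$. For small $\epsilon_0$, $\nu_2$ concentrates on class 2. Together with (4), this gives the claim at $t=2$.

Suppose the claim holds at $t\le J-2$. Each class $a\le t$ goes to component $a$, with error $e^{-cm}$. The classes $>t$ lie below $c_t$ and are shared equally by the components $>t+1$. On such a class $a$,
$$\log\phi_{i,t+1}=-m\Delta_{t+1}(c_t-\mu_a+o(1))=-o(m).$$
So $\nu_{t+1}$ concentrates on class $t+1$. By (4), the remaining small gaps grow by a factor of order $m$. This proves the claim at $t+1$.

At $t=J-1$, every class is nearest to its own center, and Lemma 1 applies. Thus $p_m\,m^{(J-3)^2/2}\ge c\,\epsilon_m^{J-3}$ for large $m$, for every admissible sequence $\epsilon_m$. Since $\epsilon_m$ may vanish arbitrarily slowly, the left side is bounded away from zero. ∎

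### D.2. A splitting scheme

Assume A2, so that the $\mu_a$ increase. We define a deterministic process of ordered *groups*. Each group has an interval $S$ of classes as its *support*, a *center* $\mu(S)$, and a *pivot* $\tau$. Initially there is one group, with $S=[J]$ and $\tau=\mu([J])$.

In each step, the *cell* $V$ of a group consists of the classes nearest to its center. There are no ties, by A2. An unsplit group takes $V$ as its new support. A group with $|V|\ge2$ may instead be split into two children, supported on the classes of $V$ below and above $\tau$. If one side is empty, the child on that side gets the single class of $V$ nearest to $\tau$.

A new group whose support is not a singleton takes its center as pivot. Otherwise it inherits the pivot. By A2, a pivot is never a class mean.

**Lemma 5.** *The splits can be chosen, at most one per step, so that no cell is ever empty and the $j$-th split occurs by step $2j-1$, for $j=1,\dots,J-1$.*

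*Proof.* First, no class mean lies strictly between the pivot and the center of a group. To see this by induction, let a new group have support $\{p\}$, and suppose $\mu_{p'}$ lies strictly between $\tau$ and $\mu_p$. By induction, $\mu_{p'}$ lies between the old center and $\mu_p$, so $p'\in V$. It is on the same side of $\tau$ as $p$ and nearer to $\tau$. Hence the support could not be $\{p\}$.

Number the groups $1,\dots,K$. Their centers increase strictly, and their supports satisfy $\max S_n\le\min S_{n+1}\le\max S_n+1$. Let $b_n$ be the midpoint of centers $n$ and $n+1$. Call it *forward* if $b_n>\mu_{\max S_n}$, and *backward* if $b_n<\mu_{\min S_{n+1}}$. Every midpoint has at least one of these properties. Call $n_0$ a *source* if all $b_n$ with $n<n_0$ are backward and all those with $n\ge n_0$ are forward.

Our rule is to split a source with $|V|\ge2$ if there is one, and otherwise to make no split. We show that a source always exists. The initial group is one.

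Let $n_0$ be a source. For $n\ge n_0$ the cell $V_n$ contains $\max S_n$, and for $n\le n_0$ it contains $\min S_n$. So all cells are nonempty, and $V_{n_0}\supseteq S_{n_0}$. For $n>n_0$ we also have $\min V_n\ge\min S_n$, so the center moves weakly right. Symmetrically, the centers with $n<n_0$ move weakly left.

If $n_0$ is split, the centers of its children weakly bracket its old center. This is clear if $|S_{n_0}|\ge2$, since the pivot is then the center. If $S_{n_0}$ is a singleton, it follows from the first paragraph. Thus the old midpoints on the right move weakly right and are forward for the new supports. Those on the left are backward. Whichever property the new midpoint has, one of the children is a source.

If there is no split, then $V_{n_0}=S_{n_0}$ is a singleton. Its center stays fixed, and it remains a source.

After a step without a split, the supports are disjoint. If the largest source is $n<K$, then $b_n$ is not backward. So $V_n$ contains both $S_n$ and $\min S_{n+1}$, and $|V_n|\ge2$. The same argument applies if the smallest source exceeds 1. In the remaining case every group is a source, and one of them has $|V|\ge2$ if $K<J$. Hence, while $K<J$, two steps without a split never occur in succession. ∎

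### D.3. Proof of Theorem 3

Number the final groups $1,\dots,J$, and identify each earlier group with the set of its final descendants, regarded as components. The $j$-th split separates one pair $k,k+1$, at a step $t_j\le2j-1$. Write $\Delta_j=\theta_{k+1}-\theta_k$ for the gap of this pair.

Call a step $t<t_j$ *expanding* for $j$ if the new group containing the pair has a nonsingleton support. Let $n_j\le2j-2$ be the number of expanding steps. The pair is *dormant* through its last expanding step, and *active* after that until step $t_j$ inclusive. If $n_j=0$, it is active from step 1.

Put $H_j=m^{1/(j+2)}$, and choose the first gaps with
$$m\Delta_j\in[1,2]\cdot H_jm^{-n_j}.$$
By Lemma 2(a), this has probability at least
$$c\prod_{j=1}^{J-1}m^{-n_j-1/2}\ge c\,m^{-(J-1)(J-2)-(J-1)/2},$$
which exceeds $2m^{-(J-1)^2}$ for large $m$.

We show by induction that CAVI follows the scheme. At the beginning of each step:

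1. Every center tends to the center of its group, and every weight is at least $e^{-Cm^{1/3}}$.
2. For a dormant pair, the ratio of the weights tends to one. Also $m\Delta_j\asymp H_jm^{-n}$, where $n\ge1$ is the number of its remaining expanding steps.
3. For an active pair, $m\Delta_j\asymp H_j$. The function $h_j(x_i)=\log(\phi_{i,k+1}/\phi_{ik})$ in the coming update equals $m\Delta_j(x_i-\tau+o(1))$, where $\tau$ is the pivot of its group.

These statements hold at step 1. Assume them at step $t$. By statement 1, a row gives mass at most $e^{-cm}$ to the groups whose cells do not contain its class. Inside the remaining group, its memberships are determined by the functions $h_j$. These are $o(1)$ for dormant pairs. All of them vary by $O(m^{1/3}m^{-1/2}\log m)=o(1)$ within a class.

An active pair that is not separated at this step lies in a new group with a singleton support. So a new group with a nonsingleton support contains only dormant pairs, and its components share their rows equally in the limit.

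Suppose the $j$-th split occurs at this step. Every other pair in that group has $m\Delta=o(H_j)$. For a row of class $a$ in the cell,
$$\log\phi_{ik}=\begin{cases}-m\Delta_j(\tau-\mu_a)_++o(H_j),&k\text{ in the right child},\\-m\Delta_j(\mu_a-\tau)_++o(H_j),&k\text{ in the left child}.\end{cases}$$
Each child therefore concentrates on the support prescribed by the scheme. This includes the case in which one side of the pivot is empty.

In all cases, the new $\nu_k$ is uniform on the rows of its support up to a factor $1+o(1)$. Its mass elsewhere is at most $e^{-cH_j}$ for a child of the split, and at most $e^{-cm}$ otherwise. Its weight is at least $e^{-Cm^{1/3}}$. This proves statement 1 at the next step.

Now consider a pair that is not yet separated, with gap $\Delta$. The mass outside the support remains negligible under the tilts in (4), because these are $o(H_j)$ within a child and $O(m^{1/3})$ otherwise. The variance in (4) is thus of order one for a nonsingleton support. For a singleton it is $(1+o(1))/m$, by (R4). So the gap grows by a factor of order $m$ at an expanding step, and by a factor $1+o(1)$ otherwise.

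The new ratio of the weights is $\nu_k(e^h)$, where $h$ is the log-ratio of the pair. For a dormant pair this tends to one, which gives statement 2. When the pair becomes active, the center of its group is the pivot, so (3) gives statement 3.

If an active pair has support $\{p\}$, its new log-ratio of weights is $m\Delta(\mu_p-\tau+o(1))$, and its midpoint tends to $\mu_p$. By (3), its next log-ratio function is
$$m\Delta\{(\mu_p-\tau)+(x_i-\mu_p)+o(1)\}=m\Delta(x_i-\tau+o(1)).$$
The pivot is inherited, so statement 3 persists. This completes the induction.

After the last split, there are $J$ groups of one component each. Their cells are nonempty by Lemma 5, so each is a single class. The hypothesis of Lemma 1 therefore holds by iteration $2J-2$, and the run recovers by iteration $2J$. ∎
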